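# Finite-Sum Optimization: Tight Bounds for Reaching a Global Solution under Assumptions Along the Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that training reaches a global minimum often rest on a regularity condition that is assumed only at the iterates. Under such a condition, Nguyen, Tran and van Dijk minimize an average of $n$ convex losses of a smooth non-convex classifier to accuracy $O(\varepsilon)$ with $\tilde O(n/\varepsilon^3)$ gradient computations. How much of this cost is necessary? We determine, up to logarithms, how many per-sample Jacobians a randomized algorithm must evaluate. If the condition holds along every run of their framework, the answer is $\tilde\Theta(\min\{n/\varepsilon,1/\varepsilon^3\})$. Thus the factor $n$ can be removed, and the exponent $3$ is then optimal. If it holds only along the runs of their gradient-based algorithm, the answer is $\tilde\Theta(\min\{n/\varepsilon,1/\varepsilon^5\})$. If it holds only along the run of their closed-form algorithm, the answer is $\tilde\Theta(n/\varepsilon)$ for all subexponential $n$. The lower bounds already hold for weighted least squares with scalar outputs.

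## 1 Introduction

A non-convex training problem can be solved globally if, wherever the algorithm goes, the linearized model can move its outputs in the direction that the loss prescribes. Nguyen, Tran and van Dijk [7] made this principle into an algorithmic framework and proved a complexity bound for it. They left the optimization of the framework and the study of its assumptions to later work. We show how far their bound can be improved, by their framework or by any other method.

**Representation.** The problem is
$$\min_{w\in\mathbb R^d}\Big\{F(w)=\frac1n\sum_{i=1}^n\phi_i(h(w;i))\Big\},$$
where the classifiers $h(\cdot;i):\mathbb R^d\to\mathbb R^c$ are smooth and the losses $\phi_i$ are convex and smooth. We write $F_*=\inf F$.

**Algorithmic Framework.** Let $H_i^{(t)}$ be the Jacobian of $h(\cdot;i)$ at $w^{(t)}$. The framework of [7] sets $w^{(t+1)}=w^{(t)}-\eta v^{(t)}$, where $v^{(t)}$ approximately minimizes
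$$\Phi^{(t)}(v)=\frac1{2n}\sum_{i=1}^n\big\|\eta H_i^{(t)}v-\alpha^{(t)}\nabla\phi_i(h(w^{(t)};i))\big\|^2 .$$
Algorithm 1 of [7] uses the minimizer $v_{\rm reg}^{(t)}$ of $\Psi^{(t)}(v)=\Phi^{(t)}(v)+\frac{\varepsilon^2}2\|v\|^2$. Algorithm 2 uses gradient descent to come within distance $\varepsilon$ of that minimizer. The central assumption is that $\Phi^{(t)}$ has a bounded approximate zero at each iterate.

**Complexity Analysis.** An assumption about iterates defines a class of problems once we say whose iterates are meant. There are three natural choices, and they have different complexities. The table counts per-sample Jacobian evaluations, up to constant factors.

| The assumption holds along | Lower bound | Upper bound |
|---|---|---|
| every run of the framework | $\min\{n/\varepsilon,\ \varepsilon^{-3}\}$ | $\min\{n/\varepsilon,\ \varepsilon^{-3}\log\frac1\varepsilon\}$ |
| every run allowed by Algorithm 2 | $\min\{n/\varepsilon,\ \varepsilon^{-5}\}/\log\frac1\varepsilon$ | $\min\{n/\varepsilon,\ \varepsilon^{-5}\log\frac1\varepsilon\}$ |
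| the run of Algorithm 1 | $n/(\varepsilon\log\frac n\varepsilon)$ | $n/\varepsilon$ |

The last lower bound requires $\log(n/\varepsilon)\le\kappa/\varepsilon$ for a small constant $\kappa$. The upper bound $n/\varepsilon$ comes from Algorithm 1 of [7]. The remaining bounds are proved here.

**Contributions and Outline.**

- We prove the first lower bound in the table for all randomized algorithms and all values of the constants in the assumptions. Algorithm 1 of [7] therefore uses an optimal number of Jacobians, up to a constant, whenever $n\le\varepsilon^{-2}$.
- We give a stochastic version of the framework that costs $\tilde O(\varepsilon^{-3})$ for every $n$.
- We prove that an assumption covering errors of size $\delta\le\varepsilon$ in the search direction gives complexity $\tilde\Theta(\min\{n,(\varepsilon\delta)^{-2}\}/\varepsilon)$. In particular, the hypotheses of Theorem 2 of [7] alone do not permit a bound $\tilde O(\varepsilon^{-3})$ that is uniform in $n$.

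Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 explains the hard instances, and Section 5 states the results. The proofs are in the Appendix.

## 2 Related Work

**Composite Problems.** The closest work is [7], which proves upper bounds only. Drusvyatskiy and Paquette [4] analyze prox-linear methods for finding stationary points of composite finite sums. Yudin and Gasnikov [12] prove lower bounds for Gauss–Newton-type methods that satisfy a span condition. They count linearizations of the whole system. Our question is how many samples each linearization must read, and we impose no span condition.

**Lower Bounds for Finite Sums.** Woodworth and Srebro [11] treat convex sums. Fang et al. [5], Zhou and Gu [13], and Peng, Tang and Jia [8] treat non-convex sums. The Polyak–Łojasiewicz case is studied in [2, 8]. In these results the accuracy-dependent term carries at most a factor $\sqrt n$ for randomized methods on ill-conditioned problems. In our classes it carries the full factor $n$, up to the stated thresholds. The $\varepsilon^{-3}$ bound of Arjevani et al. [1] concerns the gradient norm in a different stochastic model. None of these works imposes the assumptions of [7].

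**Techniques.** Hiding random directions behind flat regions is an idea from [3, 11]. Smooth progress indicators appear in [1], and distributing a secret among the components is in the spirit of [8]. What we add is a way to deliver the secret through least-squares residuals, and to amplify it, while preserving the assumption of [7]. Our upper bounds use the analysis of inexact gradient descent [9], small-loss bounds for stochastic gradient descent [10], and the confidence boosting of [6].

## 3 Background

Fix $G,H,V,D,R,\beta>0$, $\alpha_0\in(0,1]$, the output dimension $c$, and $M\ge16+V+D^2H^2$. Asymptotic notation hides dependence on these constants.

For a tolerance $\varepsilon\in(0,1]$, let $\eta=D\sqrt\varepsilon$ and $T=\beta/\varepsilon$, which we take to be an integer. Fix any learning rates $\alpha^{(t)}\in[\alpha_0,1]$; the schedule in [7] is of this form. As in [7], the classifier may depend on $\varepsilon$. The assumptions are numbered as they are there, with the smoothness constant of the losses normalized to $1$.

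**Assumption 1.** Each $\phi_i$ is convex and $1$-smooth, has a minimizer $h_i^*$, and $\frac1n\sum_i\|h(w^{(0)};i)-h_i^*\|^2\le R^2$.

**Assumption 2.** Each output of each $h(\cdot;i)$ is $C^2$, with Hessian of norm at most $G$ everywhere.

**Assumption 3 (at an iterate $w^{(t)}$).** Some $\hat v$ satisfies $\|\hat v\|^2\le V$ and $\Phi^{(t)}(\hat v)\le\varepsilon^2$.

**Assumption 4.** The Jacobian of each $h(\cdot;i)$ has norm at most $H/\sqrt\varepsilon$.

Our hard instances satisfy Assumption 4 everywhere. Our algorithms use it only at their iterates.

**Definition 1 (Problem classes).** A step is *admissible* if $\Psi^{(t)}(v^{(t)})\le M\varepsilon^2$. It is *$\delta$-accurate* if $\|v^{(t)}-v^{(t)}_{\rm reg}\|\le\delta$. The class $\mathcal P$ consists of the problems that satisfy Assumptions 1, 2 and 4, and satisfy Assumption 3 after every sequence of $t<T$ admissible steps from $w^{(0)}$. The class $\mathcal P_\delta$ is defined in the same way with $\delta$-accurate steps.

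The rows of the table are $\mathcal P$, $\mathcal P_\varepsilon$ and $\mathcal P_0$. Assumption 3 gives $\min\Psi^{(t)}\le(1+V/2)\varepsilon^2$, and $\Psi^{(t)}$ is $(D^2H^2+\varepsilon^2)$-smooth. Where that assumption holds, an $\varepsilon$-accurate step is therefore admissible. By induction on $t$,
$$\mathcal P\subseteq\mathcal P_\varepsilon\subseteq\mathcal P_\delta\subseteq\mathcal P_0\qquad(0\le\delta\le\varepsilon).$$

**Definition 2 (Queries).** An algorithm is given $w^{(0)}$, the losses and all parameters. A query $(w,i)$ returns $h(w;i)$ and its Jacobian. The queries and the output $\hat w$ may be randomized and adaptive, and may lie anywhere in $\mathbb R^d$.

For $c=1$, a query is one gradient computation. Put $\|z\|_n^2=\frac1n\sum_i\|z_i\|^2$, $z(w)=(h(w;i))_i$ and $g(w)=(\nabla\phi_i(h(w;i)))_i$. The following lemma is a last-iterate form of the convergence theorems of [7].

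**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $E=\sqrt{2M}+\sqrt c\,GD^2M$. Every admissible step satisfies
$$z(w^{(t+1)})=z(w^{(t)})-\alpha^{(t)}g(w^{(t)})+e^{(t)},\qquad\|e^{(t)}\|_n\le E\varepsilon.\tag{1}$$
After $T$ admissible steps,
$$F(w^{(T)})-F_*\le K_0\varepsilon,\qquad K_0=\frac{(R+\beta E)^2/\beta+\beta E^2}{2\alpha_0}.$$

## 4 New Hard Instances

### 4.1 Key Insight

We use two kinds of samples. The *score samples* have a small weight in the loss, and their common output must increase by a constant. This increase is divided among about $1/\varepsilon$ *locks*. A lock releases its share only after a block $x\in\mathbb R^p$ of the weights comes close to its *key*, a random vector in $\{\pm p^{-1/2}\}^p$. Until then the score says nothing about the key.

The *key samples* hold one sign each. In suitable coordinates, sample $j$ outputs a constant times $\varepsilon(\sqrt p\,x_j\mp1)$. The large coefficient $\sqrt p$ multiplies a linear function, so it adds no curvature. Only Assumption 4 limits it, and that assumption allows $p\approx\varepsilon^{-2}$. The squared loss pulls $x$ toward the key. The framework follows this pull because it reads all the samples, and any other method must read a constant fraction of the signs as well. The total cost is of order $p/\varepsilon$.

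For longer keys the pull is weaker, and a regularized step moves $x$ by only about $1/(\varepsilon\sqrt p)$. If this exceeds the error $\delta$ in the step, the classifier can amplify the displacement in $O(\log(1/\delta))$ steps. This allows $p\approx(\varepsilon\delta)^{-2}$.

### 4.2 Technical Setup

The target accuracy is $K\varepsilon$ for an arbitrary constant $K$. The letter $C$ denotes absolute constants. We choose $\Lambda$, $a$ and $\ell$ large, then $\omega$ small, and finally the upper bound $\kappa$ on $\varepsilon$ small, **in this order**. Each choice may depend on the earlier ones, on $K$ and on the constants of Section 3. None depends on $n$, $\varepsilon$ or $\delta$.

**Samples.** Put $\xi=w/(\ell\eta)$ and $q=R/(a\ell\varepsilon)$. An instance is specified by a score $Q(\xi)\in\mathbb R$ and a residual $r(\xi)\in\mathbb R^p$, where $1\le p\le n/2$. For each $j\in[p]$ there are $\lfloor n/(2p)\rfloor$ key samples with
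$$h(w;i)=a\ell\varepsilon\sqrt p\,r_j(\xi),\qquad\phi_i(z)=\tfrac12z^2 .$$
They form a fraction $\rho\in[\frac14,\frac12]$ of the data. The remaining samples are score samples, with
$$h(w;i)=a\ell\varepsilon\,Q(\xi),\qquad\phi_i(z)=\tfrac{\Lambda\varepsilon}2(z-R)^2 .$$
Thus $F=0$ exactly when $r=0$ and $Q=q$.

**Lemma 2.** Suppose that $Q$ and all $\sqrt p\,r_j$ are smooth, with Hessians bounded by $C$ and gradients bounded by $DH/(a\varepsilon)$. Suppose also that $Q=0$ and $r=0$ at the initial point.

1. Assumptions 1, 2 and 4 hold.
2. The direction $v=-\ell\Delta$ moves $\xi$ to $\xi+\Delta$. With $\alpha=\alpha^{(t)}$ and $b=\alpha\Lambda\varepsilon(q-Q)$,
$$\Phi^{(t)}(v)=\frac{(a\ell\varepsilon)^2}2\Big[(1-\rho)(\langle\nabla Q,\Delta\rangle-b)^2+\rho\|\mathrm Dr[\Delta]+\alpha r\|^2\Big].\tag{2}$$
Adding $\|\Delta\|^2/a^2$ inside the bracket gives $\Psi^{(t)}(v)$.
3. For a fixed absolute constant $c_1>0$ and large $\Lambda$, the inequality $Q\le(1-c_1)q$ implies $F>K\varepsilon$.

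**Locks.** The vector $\xi$ contains blocks $x\in\mathbb R^p$ and $u=(u_1,\dots,u_N)\in(\mathbb R^m)^N$, where $m=\lceil2\varepsilon^{-4}\log(32N^2p)\rceil$. The *secret* of lock $k\in[N]$ consists of a key $\sigma_k\in\{\pm p^{-1/2}\}^p$ and a direction $\theta_k\in\{\pm m^{-1/2}\}^m$. All signs are independent and uniform.

Let $\gamma$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the ball of radius $\frac14$ and to $0$ outside the ball of radius $\frac12$. Put
$$y_k=\gamma(\varepsilon^2u_k)\,\langle\theta_k,u_k\rangle .$$
The first two derivatives of $y_k$ are bounded by $C$, and $y_k=\langle\theta_k,u_k\rangle$ when $\|u_k\|\le\varepsilon^{-2}/4$. We also fix a smooth nondecreasing function $\operatorname{sat}:\mathbb R\to[-4,4]$ that is the identity on $[-3,3]$ and has bounded first and second derivatives.

To track what an algorithm knows, we use a game. Lock $1$ starts *open*, meaning that its secret is known, and the others start *closed*. A *probe* of a closed lock $k$ names an index $j$ and a point $x$. It returns $\sigma_{k,j}$ and tests whether $\|x-\sigma_k\|\le\frac12$. If the test succeeds, the lock opens.

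Call a family of instances *guarded* if its initial point depends only on lock $1$ and it has a simulator of the following kind. The simulator answers each query from the open secrets and at most one probe. Its answer is correct whenever the query has $|y_k|<1$ for every closed lock $k$.

**Lemma 3.** There is an absolute constant $c_2>0$ with the following property. For a guarded family with $N\ge64$, consider any randomized algorithm making at most $c_2Np$ queries. With probability at least $3/4$, its output has $|y_k|\ge1$ for at most $N/32$ indices $k$.

## 5 Lower Bounds and Matching Algorithms

### 5.1 The assumption holds along every run of the framework

**Theorem 1.** For every $K>0$ there is $\kappa>0$ with the following property. Let $n\ge2$ and $\varepsilon\le\kappa$. For every randomized algorithm making at most
$$\kappa\min\Big\{\frac n\varepsilon,\frac1{\varepsilon^3}\Big\}$$
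queries, there is a problem in $\mathcal P$, with scalar outputs, quadratic losses and $F_*=0$, on which $F(\hat w)>K\varepsilon$ with probability at least $3/4$.

Moreover, this problem satisfies Assumption 3, with $\Phi^{(t)}(\hat v)=0$, at every point of the level set
$$\mathcal L=\{w:\|g(w)\|_n\le2\|g(w^{(0)})\|_n\}.$$

The second statement shows that the lower bound survives when Assumption 3 is imposed on a level set defined without reference to any algorithm.

### 5.2 The assumption holds along accurate runs

**Theorem 2.** For every $K>0$ there is $\kappa>0$ with the following property. Let $n\ge2$, $0<\delta\le\varepsilon\le\kappa$ and $\log(1/\delta)\le\kappa/\varepsilon$. For every randomized algorithm making at most
$$\frac{\kappa}{\varepsilon\log(1/\delta)}\min\Big\{n,\frac1{\varepsilon^2\delta^2}\Big\}$$
queries, there is a problem in $\mathcal P_\delta$, with scalar outputs, quadratic losses and $F_*=0$, on which $F(\hat w)>K\varepsilon$ with probability at least $3/4$.

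Both theorems extend to larger $d$ and $c$ by padding. Their proofs also apply if a query returns derivatives of all orders.

### 5.3 Approximating the search direction by sampling

At iteration $t$, write $A_i=\eta H_i^{(t)}$ and $b_i=\alpha^{(t)}\nabla\phi_i(h(w^{(t)};i))$. One query gives the pair $(A_i,b_i)$. Both algorithms below take $T$ steps of the framework and return $w^{(T)}$.

**Algorithm A (stochastic gradient directions).** Let $S=\lceil16D^2H^2V\varepsilon^{-2}\log(8T)\rceil$. Let $\bar b_i$ be the projection of $b_i$ onto the ball of radius $DH\sqrt V$, and let $\Pi$ be the projection onto $\{\|v\|^2\le V\}$.

1. Start from $v_1=0$.
2. For $s=1,\dots,S$, draw $i$ uniformly from $[n]$ and set
$$v_{s+1}=\Pi\Big(v_s-\frac{A_i^\top(A_iv_s-\bar b_i)}{2D^2H^2}\Big).$$
3. Use $v^{(t)}=\frac1S\sum_{s=1}^Sv_s$.

**Algorithm B (subsampled regularized directions).** Let $S=\lceil36D^2H^2(2+V)(\varepsilon\delta)^{-2}\rceil$.

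1. Form $\lceil8\log(4T)\rceil$ independent candidates. Each minimizes $\Psi^{(t)}$ with the average over $[n]$ replaced by an average over $S$ independent uniform samples.
2. Use as $v^{(t)}$ a candidate that is within $2\delta/3$ of more than half of the candidates. Use $0$ if there is none.

**Theorem 3.** With probability at least $3/4$, each of the following returns a point with $F-F_*\le K_0\varepsilon$:

1. Algorithm A on $\mathcal P$, using $O(\varepsilon^{-3}\log(2/\varepsilon))$ queries.
2. Algorithm B on $\mathcal P_\delta$ with $0<\delta\le\varepsilon$, using $O(\varepsilon^{-3}\delta^{-2}\log(2/\varepsilon))$ queries.

Algorithm A uses two matrix–vector products per query. Its bound therefore also holds in the accounting of [7], which charges for each component gradient of the subproblem.

**Corollary 1.** For every fixed $K\ge K_0$, all $n\ge2$ and all small $\varepsilon$, the table in Section 1 bounds the number of queries needed to reach accuracy $K\varepsilon$ with probability $3/4$.

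For the lower bounds, use Theorem 1, and Theorem 2 with $\delta=\varepsilon$ and with $\delta=\varepsilon/n$. For the upper bounds, use Theorem 3, and Lemma 1 applied to the $nT$ queries of Algorithm 1 of [7].

## 6 Further Discussion and Conclusions

The set on which Assumption 3 is imposed determines how much sampling can save. In each class, an almost optimal method takes $\Theta(1/\varepsilon)$ steps and reads just enough samples per step to stay where the assumption is guaranteed.

Apart from the logarithmic gaps, our results have three limitations.

- The hard instances are not required to satisfy Assumption 3 on all of $\mathbb R^d$. We make no claim about that smaller class.
- The instances use two sample weights, $1$ and $\Theta(\varepsilon)$. Some ill-conditioning of the loss is necessary. For the unweighted squared loss, one admissible direction scaled by $1/\alpha^{(0)}$ already gives $F=O(\varepsilon^2)$, by Taylor's theorem.
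- The upper bound $n/\varepsilon$ counts Jacobians and does not charge for linear algebra.

## Appendix

## A Useful Results

Let $s:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For $y\in\mathbb R^N$ put
$$\pi_k(y)=(1-s(y_k))\prod_{j<k}s(y_j).$$

**Lemma 4.** We have $\sum_k\pi_k\le1$, $\sum_k|\mathrm D\pi_k[v]|\le C\|v\|$ and $\sum_k|\mathrm D^2\pi_k[v,v]|\le C\|v\|^2$.

*Proof.* Write $s_j=s(y_j)$. In independent trials with success probabilities $s_j$, the number $\pi_k$ is the probability that the first failure is at $k$. This gives the first claim.

For the others it suffices to bound the gradient and Hessian of $f=\sum_k\pm\pi_k$ for every choice of signs. This function is multilinear in the $s_j$, and for $j<k$,
$$\Big|\frac{\partial f}{\partial s_k}\Big|\le2\prod_{l<k}s_l,\qquad\Big|\frac{\partial^2f}{\partial s_j\partial s_k}\Big|\le2\prod_{l<k,\ l\ne j}s_l .$$
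Since $1-s$ is nonnegative with bounded second derivative, $(s')^2\le C(1-s)$. Hence $\|\nabla f\|^2\le C\sum_k\pi_k\le C$.

The diagonal entries of $\nabla^2f$ are bounded by $C$. The squares of its other entries sum to at most
$$C\sum_{j<k}(1-s_j)(1-s_k)\prod_{l<k,\ l\ne j}s_l\le C,$$
because each summand is the probability that the first two failures are at $j$ and $k$. ∎

**Lemma 5.** Let $X_1,\dots,X_S\in[0,1]$ be adapted, with conditional means $\bar X_s$ given the past. For $\iota>0$, each of
$$\sum X_s\le2\sum\bar X_s+\iota,\qquad\sum\bar X_s\le2\sum X_s+2\iota$$
holds with probability at least $1-e^{-\iota}$.

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(X_s-2\bar X_s)$ and $\exp\sum(\bar X_s/2-X_s)$ have expectation at most $1$. Apply Markov's inequality. ∎

## B Proofs of Lemmas 1–3

### Proof of Lemma 1

An admissible step has linearized residual at most $\sqrt{2M}\,\varepsilon$ in $\|\cdot\|_n$, and $\|v^{(t)}\|^2\le2M$. The Taylor remainder of each sample is at most $\frac12\sqrt c\,G\eta^2\cdot2M$. This proves (1).

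Write $z,g,\alpha$ for the values at step $t$. Let $z^*=(h_i^*)_i$, $R_t=\|z-z^*\|_n$, and
$$\mathcal E_t=F(w^{(t)})-\frac1n\sum_i\phi_i(h_i^*)\ge F(w^{(t)})-F_*.$$
Convexity and $1$-smoothness give $\langle g,z-z^*\rangle_n\ge\mathcal E_t+\frac12\|g\|_n^2$. Hence $\|z-\alpha g-z^*\|_n^2\le R_t^2-2\alpha_0\mathcal E_t$. By (1), $R_t\le R+tE\varepsilon$ and
$$R_{t+1}^2\le R_t^2-2\alpha_0\mathcal E_t+2(R+tE\varepsilon)E\varepsilon+E^2\varepsilon^2 .$$
Summing gives $2\alpha_0\sum_{t<T}\mathcal E_t\le(R+\beta E)^2$.

Smoothness, used with the constant $1/\alpha\ge1$, also gives
$$\mathcal E_{t+1}\le\mathcal E_t+\frac{\|e^{(t)}\|_n^2-\alpha^2\|g\|_n^2}{2\alpha}.$$
Thus $\mathcal E_T\le\min_{t<T}\mathcal E_t+TE^2\varepsilon^2/(2\alpha_0)\le K_0\varepsilon$. ∎

### Proof of Lemma 2

The Hessians of $h(\cdot;i)$ are bounded by $Ca\ell\varepsilon/(\ell\eta)^2=Ca/(\ell D^2)$, which is at most $G$ for large $\ell$. The Jacobians are bounded by $(a\varepsilon/\eta)\cdot DH/(a\varepsilon)=H/\sqrt\varepsilon$. All initial outputs vanish and $\Lambda\varepsilon\le1$, so Assumption 1 holds.

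Formula (2) follows by substituting the definitions. If $Q\le(1-c_1)q$, the score samples alone give $F\ge\Lambda\varepsilon c_1^2R^2/4>K\varepsilon$. ∎

### Proof of Lemma 3

Fix the random choices of the algorithm and run it against the simulator. We take $c_2\le1$.

*The simulation is correct.* Condition on all secrets except $\theta_k$. Every point chosen while lock $k$ is closed is then fixed. By Hoeffding's inequality, such a point has $|y_k|\ge1$ with probability at most $2e^{-m\varepsilon^4/2}\le1/(16N^2p)$.

There are $N$ locks and at most $2Np$ points, counting the output. So with probability at least $7/8$, no point has $|y_k|\ge1$ for a lock that is closed when the point is chosen. On this event the simulated and real runs coincide.

*Few locks open.* Call a lock $k\ge2$ *cheap* if it opens within its first $p/8$ probes. Condition on all secrets except $\sigma_k$. Consider the modified run in which every test of lock $k$ is reported to fail. It agrees with the simulated run until that lock opens.

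Before each of the first $p/8$ probes of the modified run, at least $7p/8$ signs of $\sigma_k$ are unrevealed, and these are conditionally uniform. A coordinate with $x_j\sigma_{k,j}\le0$ contributes at least $1/p$ to $\|x-\sigma_k\|^2$. A successful test therefore has at most $p/4$ such coordinates. By Hoeffding's inequality, this has probability at most $\exp(-2(3p/16)^2/p)\le e^{-p/16}$.

For $p$ above an absolute constant $p_0$, a lock is thus cheap with probability at most $pe^{-p/16}\le2^{-10}$. By Markov's inequality, at most $N/128$ locks are cheap, with probability at least $7/8$. If $c_2\le2^{-10}$, the probes open at most $N/128$ other locks. For $p\le p_0$, take $c_2\le1/(64p_0)$, so that there are at most $N/64$ probes in total.

In both cases at most $1+N/64\le N/32$ locks are open at the end. ∎

## C Technical Proofs for Theorem 1

**The instance.** Let $\xi=(x,u)$, with initial point $(\sigma_1,0)$. Put
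$$N=\lceil4q\rceil,\qquad p=\min\big\{\lfloor n/2\rfloor,\ \lfloor(DH/(2a\varepsilon))^2\rfloor\big\}.$$
Fix a smooth $\psi$ with $\psi(0)=0$ and $0\le\psi'\le1$, such that
$$\psi'=1\ \text{ on }(-\infty,-2]\cup[2,3],\qquad\psi'=0\ \text{ on }[-1,1]\cup[4,\infty).$$
Then $\psi\le3$ everywhere and $\psi\ge1$ on $[3,\infty)$. Let $P(u)=\sqrt{1+\|u\|^2}-1$, and let $\nu\le\frac14$ be a small absolute constant. Define
$$r=x-\Gamma(u),\qquad\Gamma(u)=\sum_k\pi_k(y)\,\sigma_k,$$
$$Q=\sum_k\psi(y_k)+\nu\sum_k\pi_k(y)\,\gamma(x-\sigma_k)\operatorname{sat}(y_k)-\frac\nu2P(u).$$

By Lemma 4 and the product rule, the second sum in $Q$ and each $\sqrt p\,\Gamma_j=\sum_k\pm\pi_k$ have first and second derivatives bounded by $C$. Lemma 4 also gives $\|\mathrm D\Gamma\|\le C$. The first sum in $Q$ has a block-diagonal Hessian with bounded blocks.

The gradients of $Q$ and $\sqrt p\,r_j$ are at most $C\sqrt N$ and $\sqrt p+C$. Both are below $DH/(a\varepsilon)$ for small $\varepsilon$. Initially $Q=0$ and $r=0$, so Lemma 2 applies.

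**Lemma 6.** Every sequence of admissible steps stays in $\mathcal L$.

*Proof.* Let $g_0=\|g(w^{(0)})\|_n=\sqrt{1-\rho}\,\Lambda R\varepsilon$. For large $\Lambda$ we have $\alpha_0g_0\ge E\varepsilon$.

Restrict $g$ to one kind of sample, and let $\lambda\in\{1,\Lambda\varepsilon\}$ be the second derivative of its loss. By (1), the restricted gradient satisfies
$$\|g^+\|_n\le(1-\alpha\lambda)\|g\|_n+\lambda E\varepsilon.$$
This preserves the bound $\|g\|_n\le g_0$. The full gradient therefore has norm at most $\sqrt2\,g_0$. ∎

**Lemma 7.** At every point of $\mathcal L$, some $v$ with $\|v\|^2\le V$ makes (2) vanish.

*Proof.* On $\mathcal L$ we have, for large $\ell$,
$$-q\le Q\le3q,\qquad|b|\le\frac{2\Lambda R}{a\ell},\qquad\|r\|\le\frac{4\Lambda R}{a\ell}<\frac14 .$$
The bound $Q\ge-q$ gives $\frac\nu2P(u)\le3N+1+q$. Hence $\|u\|=O(1/\varepsilon)$, and $y_k=\langle\theta_k,u_k\rangle$ near the point.

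For a unit direction $\zeta$ in the variables $u$, put $\tilde\zeta=(\mathrm D\Gamma[\zeta],\zeta)$. Then $\mathrm Dr[\tilde\zeta]=0$ and $\|\tilde\zeta\|\le C$. We find $\zeta$ with $\langle\nabla Q,\tilde\zeta\rangle\ge\nu/4$.

*Case 1: some $y_k$ lies in $(-\infty,-2]\cup[2,3]$.* Take $\zeta=\theta_k$ in block $k$. The derivative is at least $1-C\nu\ge\frac12$.

*Case 2: Case 1 fails and some $y_k$ lies in $(-2,2)$.* Take the first such $k$. All earlier coordinates exceed $3$, so near the point $\pi_k=1$ and the other weights vanish. Hence $\mathrm D\Gamma=0$ and $\|x-\sigma_k\|=\|r\|<\frac14$. For $\zeta=\theta_k$ in block $k$, the derivative is at least $\nu-\nu/2$.

*Case 3: all $y_k>3$.* All $\pi_k$ vanish near the point. From $Q\le3q\le3N/4$ we get $\|u\|\ge P(u)\ge2N$. Let $u^\circ=(4\theta_k)_k$ and $\zeta=(u^\circ-u)/\|u^\circ-u\|$. The sum $\sum_k\psi(y_k)$ has nonnegative derivative along $\zeta$, since $\psi'(y_k)(4-y_k)\ge0$. By convexity of $P$, for large $N$,
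$$-\langle\nabla P(u),\zeta\rangle\ge\frac{P(u)-P(u^\circ)}{\|u^\circ-u\|}\ge\frac{\|u\|-1-4\sqrt N}{\|u\|+4\sqrt N}\ge\frac12 .$$
So the derivative is at least $\nu/4$.

Now take
$$\Delta=(-\alpha r,0)+\frac{b+\alpha\langle\nabla_xQ,r\rangle}{\langle\nabla Q,\tilde\zeta\rangle}\,\tilde\zeta .$$
Both terms of (2) vanish. Since $\|\nabla_xQ\|\le C$, we have $\|v\|=\ell\|\Delta\|\le C\Lambda R/a$, which is at most $\sqrt V$ for large $a$. ∎

### Proof of Theorem 1

By Lemmas 2, 6 and 7, every choice of secrets gives a problem in $\mathcal P$ with the stated level-set property.

On the connected set $\{r=0\}$, the score is $0$ at $u=0$ and at least $N-2\nu\sqrt N\ge q$ at $u=u^\circ$. It therefore takes the value $q$, and $F_*=0$.

The family is guarded. Suppose a query has $|y_l|<1$ for all closed $l$, and let $k$ be the first closed lock. Near the query, $\psi(y_l)=0$ for all closed $l$, and $\pi_l=0$ for $l>k$. The weights $\pi_1,\dots,\pi_k$ depend only on open secrets there. So $r_j$ involves closed secrets only through $\sigma_{k,j}$. The score involves them only through $\gamma(x-\sigma_k)\operatorname{sat}(y_k)$, which vanishes near the query unless $\|x-\sigma_k\|\le\frac12$. One probe of lock $k$ therefore suffices.

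By Lemma 3, an algorithm making at most $c_2Np=\Omega(\min\{n,\varepsilon^{-2}\}/\varepsilon)$ queries outputs, with probability at least $3/4$, a point with
$$Q\le3N/32+1\le q/2 .$$
There $F>K\varepsilon$ by Lemma 2. Averaging over the secrets gives a fixed instance with the same failure probability. ∎

## D Technical Proofs for Theorem 2

**The instance.** Let $\xi=(x,u,\tau)$, where $\tau\in\mathbb R$ acts as a clock. The initial point is $0$. For a small absolute constant $\nu$, put
$$J=\log\frac1\delta,\qquad L=\frac{8J}\nu,\qquad N=\Big\lfloor\frac q{8L+J/2}\Big\rfloor,$$
$$\lambda=\frac{400\,\delta}{\alpha_0a^2\ell\omega^2},\qquad p=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\Big(\frac{DH}{2a\lambda\varepsilon}\Big)^2\Big\rfloor\Big\}.$$
Taking $\kappa$ small makes $\lambda\le\alpha_0/500$, and makes $J$ and $N$ larger than any given absolute constant. In particular,
$$8LN+NJ/2\le q<8LN+N(J-3)-1.\tag{3}$$

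The *local time* of stage $k$ is $\tau-8L(k-1)$. We use the following smooth functions, all with first and second derivatives bounded by $C$.

- The window $W_k^{i,j}(\tau)\in[0,1]$ equals $1$ when the local time lies in $[iL,jL]$. It vanishes when the local time is at distance at least $1$ from that interval.
- The function $\psi_0$ is nondecreasing, equals $\tau$ for $\tau\le8LN$, and is at most $8LN+1$.
- The function $\psi_1$ has $0\le\psi_1'\le1$. It vanishes on $(-\infty,1]$, has slope $1$ on $[2,J]$, and is constant on $[J+1,\infty)$.
- The bounded radial functions $U_\pm$ satisfy $\nabla U_\pm(x)=\pm\chi_\pm(\|x\|)x$, with $\chi_\pm\in[0,1]$. Here $\chi_-=1$ on $[0,2]$ and $\chi_-=0$ on $[3,\infty)$, while $\chi_+=1$ on $[0,0.9]$ and $\chi_+=0$ on $[1,\infty)$.

Define
$$r=\omega(\lambda x-\Gamma(\tau)),\qquad\Gamma=\sum_kW_k^{1,7}\sigma_k,$$
$$Q=\psi_0(\tau)+\sum_k\psi_1(y_k)+\nu\sum_k\Big[W_k^{1,2}U_-(x)+W_k^{3,5}U_+(x)+W_k^{6,7}\gamma(x-\sigma_k)\operatorname{sat}(y_k)\Big].$$
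The three terms in the bracket erase the previous key, amplify the new one, and open the lock.

Near any $\tau$, at most one stage has a nonzero window. Choose $\nu$ so that the last term of $Q$ is at most $1$ in absolute value and its $\tau$-derivative is at most $\frac12$ in absolute value. Then
$$\tfrac12\le\partial_\tau Q\le2\ \text{ for }\tau\le8LN,\qquad\partial_{y_k}Q\ge0,\qquad\|\nabla_{x,\tau}Q\|\le C.\tag{4}$$
The Hessians of $Q$ and $\sqrt p\,r_j$ are bounded by $C$. Their gradients are bounded by $C\sqrt N$ and $\lambda\sqrt p+C$. Initially $Q=0$ and $r=0$, so Lemma 2 applies.

Fix a run of at most $T$ steps, all $\delta$-accurate. It has the form
$$\xi_{t+1}=\xi_t+\Delta_t+\zeta_t,\qquad\Delta_t=-v^{(t)}_{\rm reg}/\ell,\qquad\|\zeta_t\|\le\delta/\ell.$$
Its *main phase* consists of the times before $Q$ first reaches $(1-\omega)q$.

**Lemma 8.** Throughout the run, $\|x\|\le4$, $\|r\|\le2\omega$ and $|q-Q|\le2q$. Moreover:

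1. Each step has length at most $0.01$ and equals $\mu_t\nabla Q+e_t+\zeta_t$. Here $|\mu_t|\le0.01$, $\|\mu_t\nabla_xQ\|\le0.01$, and $e_t$ has no $u$-component.
2. If $f_t$ is the $x$-component of $e_t+\zeta_t$, then $\|f_t\|+\|\zeta_t\|\le1/(100T)$.
3. When the local time of stage $k$ lies in $[L,7L]$, the vector $e_t$ has no $\tau$-component, and $\|f_t-\varphi_t\sigma_k\|\le\varphi_t/50$ for some $\varphi_t\ge100\delta/\ell$.
4. In the main phase, $\mu_t\ge0$ and $\|x\|\le2$. After it, $|q-Q|\le2\omega q$.

*Proof.* Assume inductively that $\|x\|\le4$ and $|q-Q|\le2q$ up to the current step. Then $\|r\|\le2\omega$ and $|b|\le2\Lambda R/(a\ell)$. Comparing $\Psi^{(t)}$ at its minimizer and at $0$ gives $\|\Delta\|\le a(|b|+\|r\|)\le1/200$.

By (2), the optimality condition for $\Delta$ is $\Delta=\mu\nabla Q+e$, where
$$e=-a^2\rho\,\mathrm Dr^\top(\mathrm Dr[\Delta]+\alpha r),\qquad\mu=\frac{b-\langle\nabla Q,e\rangle}{\|\nabla Q\|^2+1/(a^2(1-\rho))}.\tag{5}$$
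Put $Z=\alpha\Gamma+\Gamma'\Delta_\tau-\lambda(\alpha x+\Delta_x)$, so that $\|Z\|\le C$. Then
$$e_x=a^2\rho\omega^2\lambda Z=\frac{400\rho\delta}{\alpha_0\ell}Z,\qquad e_\tau=-a^2\rho\omega^2\langle\Gamma',Z\rangle,\qquad e_u=0 .$$
By (4), $\|e\|+|\langle\nabla Q,e\rangle|\le Ca^2\omega^2$. Hence $|\mu|\le a^2(|b|+Ca^2\omega^2)$, which our choices of $\ell$ and $\omega$ make smaller than any given absolute constant. This proves item 1.

Next, $\|f_t\|+\|\zeta_t\|\le C\delta/(\alpha_0\ell)$ and $\delta\le\beta/T$. This proves item 2 for large $\ell$.

In the situation of item 3, $\Gamma=\sigma_k$ and $\Gamma'=0$. So $e_\tau=0$ and $\|Z-\alpha\sigma_k\|\le5\lambda\le\alpha/100$. Item 3 follows with $\varphi_t=400\rho\alpha\delta/(\alpha_0\ell)$.

We now close the induction. Since $\nabla_xQ=0$ for $\|x\|\ge3$, items 1 and 2 give $\|x\|\le3.02$ at the next iterate. Taylor's theorem, with $C|\mu|\le1$, gives
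$$Q(\xi_{t+1})-Q(\xi_t)=\kappa_1\mu\|\nabla Q\|^2+\mathrm{err},\qquad\kappa_1\in[0,2],$$
where $|\mathrm{err}|\le C(a^2\omega^2+\sqrt N\delta)$. By (5), $\mu\|\nabla Q\|^2$ is a multiple of $b-\langle\nabla Q,e\rangle$ by a factor in $[0,1]$. With a new error term obeying a bound of the same form,
$$q-Q(\xi_{t+1})=(1-\kappa_2\alpha\Lambda\varepsilon)(q-Q(\xi_t))+\mathrm{err},\qquad\kappa_2\in[0,2].$$
The multiplier lies in $[0,1]$. The errors over $T$ steps total at most
$$C\beta\big(a^2\omega^2/\varepsilon+\sqrt N\big)\le\omega q$$
for small $\omega$ and then small $\varepsilon$, because $N\le q=R/(a\ell\varepsilon)$. This closes the induction. It also shows that $|q-Q|\le\omega q$ when the main phase ends, and $|q-Q|\le2\omega q$ afterwards.

In the main phase, $b\ge\alpha_0\Lambda R\omega/(a\ell)\ge Ca^2\omega^2$, so $\mu\ge0$. For $\|x\|\ge\frac32$, the gradient $\nabla_xQ$ is a multiple of $x$ by a factor in $[-\nu,0]$. Items 1 and 2 then give $\|x\|\le1.52$. ∎

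**Lemma 9.** Throughout the main phase, $\tau\le8LN$.

*Proof.* Suppose not, and let $t^*$ be the first time in the main phase with $\tau>8LN$. We show that $y_k\ge J-1$ at time $t^*$ for every $k$. Then $Q\ge8LN+N(J-3)-1>q$ by (3), a contradiction.

Fix $k$. Let $t_0$ be the last time before $t^*$ at which the local time is at most $L+1$. For $s>L+1$, let $t(s)$ be the first later time at which it is at least $s$.

For $t_0\le t<t(7L)$ the local time lies in $[L,7L]$, so Lemma 8(3) applies. The clock then changes by $\mu_t\partial_\tau Q\in[0,2\mu_t]$ per step, plus errors totaling at most $0.01$. In particular, it never falls more than $0.01$ below an earlier value in this period. For large $L$ we obtain:

| Time interval | Window equal to $1$ | Lower bound on $\sum\mu_t$ |
|---|---|---|
| $[t_0,t(2L))$ | $W_k^{1,2}$ | $L/4$ |
| $[t(3L+1),t(5L))$ | $W_k^{3,5}$ | $L/2$ |
| $[t(6L+1),t(7L))$ | $W_k^{6,7}$ | $L/4$ |

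Let $\mathcal C(s)=\{x:\|x^\perp\|\le s\langle x,\sigma_k\rangle\}$, where $x^\perp$ is the component orthogonal to $\sigma_k$. These are convex cones. By Lemma 8(3), $f_t\in\mathcal C(1/40)$ and $\langle f_t,\sigma_k\rangle\ge\delta/\ell$.

As long as the term containing $\gamma(x-\sigma_k)$ has zero $x$-gradient, and in particular before $t(5L)$,
$$x_{t+1}=s_tx_t+f_t,\qquad s_t=1+\nu\mu_t\big(W_k^{3,5}\chi_+(\|x_t\|)-W_k^{1,2}\chi_-(\|x_t\|)\big)>0.\tag{6}$$

*Erasing.* On the first interval, $s_t=1-\nu\mu_t$. Hence $x_{t(2L)}=x'+x''$, where $\|x'\|\le2e^{-\nu L/4}=2\delta^2$. The vector $x''$ is a combination of the $f_t$ with coefficients in $(0,1]$, the last of which is $1$. Thus $x''\in\mathcal C(1/40)$, and $\langle x'',\sigma_k\rangle\ge\delta/\ell\ge40\|x'\|$ for small $\varepsilon$. It follows that $x_{t(2L)}\in\mathcal C(1/15)$ and $\|x_{t(2L)}\|\le1$.

At all later times reached through (6),
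$$x\in\mathcal C(1/15),\qquad\delta/\ell\le\|x\|\le1.02 .$$
For the upper bound, note that $s_t\le1.01$ always, that $s_t\le1$ when $\|x_t\|\ge1$, and that the $\|f_t\|$ total at most $0.01$.

*Amplifying.* From time $t(3L+1)$ on, $s_t\ge1$ and $\langle x_t,f_t\rangle\ge0$. So (6) does not decrease $\|x\|$. On the second interval, each step multiplies the norm by at least $1+\nu\mu_t\ge e^{\nu\mu_t/2}$ while the norm is at most $0.9$. These factors have product at least $e^{\nu L/4}=\delta^{-2}$. Therefore $\|x_{t(5L)}\|\ge0.9$.

Every $x\in\mathcal C(1/15)$ with $0.9\le\|x\|\le1.02$ satisfies
$$\|x-\sigma_k\|\le0.1+\tfrac1{15}<\tfrac14 .$$
Near such a point $\gamma(x-\sigma_k)$ is constantly $1$. By induction, (6) and this bound continue to hold until $t(7L)$.

*Opening.* Since $\|u\|\le T/100<\varepsilon^{-2}/4$, we have $y_k=\langle\theta_k,u_k\rangle$ throughout the run. In the main phase $y_k$ starts at $0$ and changes by $\mu_t\partial_{y_k}Q\ge0$ per step, plus errors totaling at most $0.01$.

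On the third interval, $\partial_{y_k}Q\ge\nu$ whenever $y_k\in[-3,J]$, and $\nu\sum\mu_t\ge2J$. So $y_k$ reaches $J$ by time $t(7L)$. It stays above $J-1$ until $t^*$. ∎

### Proof of Theorem 2

*Assumption 3 holds at every iterate.* In the main phase, Lemma 9 and (4) give $\partial_\tau Q\ge\frac12$. Let $\Delta$ move only the clock, by $b/\partial_\tau Q$. The first term of (2) vanishes, and
$$\|v\|\le4\Lambda R/a\le\sqrt V,\qquad\Phi^{(t)}(v)\le C(a\ell\omega)^2\varepsilon^2\le\varepsilon^2 .$$
After the main phase, Lemma 8 gives
$$\Phi^{(t)}(0)\le2\omega^2(\Lambda^2R^2+a^2\ell^2)\varepsilon^2\le\varepsilon^2.$$
So every choice of secrets gives a problem in $\mathcal P_\delta$.

*The optimum is zero.* At $x=0$ and $\tau=8LN$ we have $r=0$ and $Q=8LN+\sum_k\psi_1(y_k)$. By (3), this equals $q$ for some $u$.

*The family is guarded.* Near a query, $\psi_1(y_l)=0$ for every lock with $|y_l|<1$, and at most one stage $k$ has a nonzero window. If lock $k$ is closed, one probe gives $\sigma_{k,j}$. That probe either opens the lock or shows that $\gamma(x-\sigma_k)$ vanishes near the query.

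By Lemma 3, an algorithm making at most $c_2Np$ queries outputs, with probability at least $3/4$, a point with
$$Q\le8LN+NJ/32+2\le q-NJ/4\le(1-c_1)q,$$
where $c_1>0$ is absolute. There $F>K\varepsilon$ by Lemma 2. Finally,
$$N=\Theta\big(1/(\varepsilon\log(1/\delta))\big),\qquad p=\Theta\big(\min\{n,(\varepsilon\delta)^{-2}\}\big).$$
Averaging over the secrets completes the proof. ∎

## E Technical Proofs for Theorem 3

Suppose all earlier steps were admissible (Algorithm A) or $\delta$-accurate (Algorithm B). Then Assumption 3 holds at the current iterate. We show that the next step is of the same kind with conditional probability at least $1-1/(4T)$. A union bound and Lemma 1 then give the theorem, since the $\delta$-accurate steps are also admissible. We use $\|A_i\|\le DH$ throughout.

**Algorithm A.** Let $\hat v$ be as in Assumption 3. Put $f_i(v)=\frac12\|A_iv-\bar b_i\|^2$, $\bar f=\frac1n\sum_if_i$ and $B=2D^2H^2V$. Then $0\le f_i\le B$ on $\{\|v\|^2\le V\}$.

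The vector $A_i\hat v$ lies in the ball onto which $b_i$ is projected. So both $\|A_i\hat v-\bar b_i\|$ and $\|b_i-\bar b_i\|$ are at most $\|A_i\hat v-b_i\|$. Hence
$$\bar f(\hat v)\le\varepsilon^2,\qquad\frac1{2n}\sum_i\|b_i-\bar b_i\|^2\le\varepsilon^2.\tag{7}$$

Let $i_s$ be the sampled indices. Convexity and $\|\nabla f_i\|^2\le2D^2H^2f_i$ give
$$\|v_{s+1}-\hat v\|^2\le\|v_s-\hat v\|^2-\frac{f_{i_s}(v_s)-2f_{i_s}(\hat v)}{2D^2H^2}.$$
Thus $\sum_sf_{i_s}(v_s)\le B+2\sum_sf_{i_s}(\hat v)$.

Apply Lemma 5 with $\iota=\log(8T)$ to $f_{i_s}(\hat v)/B$ and to $f_{i_s}(v_s)/B$. With probability at least $1-1/(4T)$,
$$\sum_s\bar f(v_s)\le8S\varepsilon^2+B(2+6\iota)\le9S\varepsilon^2 .$$
By convexity, $\bar f(v^{(t)})\le9\varepsilon^2$. The triangle inequality and (7) give $\Phi^{(t)}(v^{(t)})\le16\varepsilon^2$. Therefore $\Psi^{(t)}(v^{(t)})\le(16+V/2)\varepsilon^2\le M\varepsilon^2$.

**Algorithm B.** Let $\tilde v$ minimize one subsampled objective $\tilde\Psi$. Assumption 3 gives
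$$\frac1n\sum_i\|A_iv_{\rm reg}^{(t)}-b_i\|^2\le(2+V)\varepsilon^2.$$
So $\nabla\tilde\Psi(v^{(t)}_{\rm reg})$ has mean zero and second moment at most $D^2H^2(2+V)\varepsilon^2/S$. Since $\tilde\Psi$ is $\varepsilon^2$-strongly convex,
$$\mathbb E\|\tilde v-v_{\rm reg}^{(t)}\|^2\le\frac{D^2H^2(2+V)}{S\varepsilon^2}\le\frac{\delta^2}{36}.$$

Each candidate is thus within $\delta/3$ of $v^{(t)}_{\rm reg}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the candidates are this close, with probability at least $1-1/(4T)$. In that case each close candidate satisfies the selection rule. Any candidate that satisfies the rule is within $2\delta/3$ of a close one, and hence within $\delta$ of $v_{\rm reg}^{(t)}$. ∎

## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
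2. Y. Bai, Y. Liu and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569, 2024.
3. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
4. D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.
5. C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
6. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
7. L. M. Nguyen, T. H. Tran and M. van Dijk. Finite-sum optimization: A new perspective for convergence to a global solution. arXiv preprint, February 2022.
8. Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
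9. M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
10. N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
11. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
12. N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
13. D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
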